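\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\wt}{\widetilde}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
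\numberwithin{equation}{section}
\def\zak{\null\hfill{$\Box$}\par\vspace*{0.2cm}}

\title{Identification of log and exponential GARCH models\\ without invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider log-volatility models of arbitrary order, with sign-dependent persistence, an unknown analytic news impact curve at each lag and an unknown innovation density. The class contains the asymmetric Log-GARCH, the EGARCH and their combinations. We prove that the law of the returns determines the volatility equation up to a change of scale, under a minimality condition and outside the log-normal Log-GARCH case. No invertibility, stationarity or moment condition is imposed on the returns. A monotonicity condition, which cannot be dropped, also identifies the scale and the innovation law. The proof extends the uniqueness theorem for non-Gaussian moving averages to additive nonlinear moving averages of any order. We deduce a consistent goodness-of-fit test whose level holds in finite samples, and a strongly consistent estimator of the combined Log-GARCH and EGARCH model.
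\end{abstract}

A volatility model splits each return into two factors, neither of which is observed. Comparing two such models only makes sense if the returns reveal which splitting produced them. Francq, Wintenberger and Zako\"ian (2016) (FWZ) compared the EGARCH model of Nelson (1991) with their asymmetric, scale-stable Log-GARCH (AS-Log-GARCH) by embedding both in
\begin{equation}\label{hybrid}
\left\{\begin{array}{lll}
\epsilon_t&=&\sigma_t\eta_t,\\
\log\sigma_t^2&=&\omega+\sum_{i=1}^r\big(\omega_{i-}1_{\{\epsilon_{t-i}<0\}}+\alpha_{i,s_{t-i}}\log\epsilon_{t-i}^2
+\beta_i\log\sigma_{t-i}^2+\gamma_{i,s_{t-i}}|\eta_{t-i}|\big),
\end{array}\right.
\end{equation}
where $(\eta_t)$ is independent and identically distributed (iid), $\sigma_t>0$, and $s_t=\pm$ is the sign of $\epsilon_t$. They showed that, under an exponential moment condition, every EGARCH volatility is also the volatility of an AS-Log-GARCH driven by another noise. The volatility process therefore does not identify the model.

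The returns do identify the volatility among \emph{invertible} models, in which $\sigma_t$ is a function of the past returns, since $\sigma_t^2$ is then their conditional second moment. But a stationary EGARCH need not be invertible (Sorokin, 2011), and the conditions used for inference are restrictive (Straumann and Mikosch, 2006; Wintenberger, 2013; Blasques, Gorgi, Koopman and Wintenberger, 2018). FWZ (Section 3) point to the lack of invertibility conditions as a reason why they have no consistent estimator of (\ref{hybrid}). Without invertibility the innovations cannot be replaced by residuals, and their unknown law might compensate for a wrong volatility equation.

In this paper we show that such a compensation essentially never occurs. We allow any order and replace the functions $\log x^2$ and $|x|$ in (\ref{hybrid}) by unknown curves, one for each lag. The only obstruction to identifying the shape of these curves is the Log-GARCH with log-normal $|\eta_t|$.

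Earlier identification results for observation-driven models, such as Douc, Roueff and Sim (2021), assume invertibility. Nonparametric GARCH methods (B\"uhlmann and McNeil, 2002; Linton and Mammen, 2005) also take the volatility to be a function of the past returns. The Whittle estimator of Zaffaroni (2009) avoids invertibility, but it concerns parametric exponential models and uses their second-order structure. Our closest precedent is the uniqueness of the moving average representation of a non-Gaussian \emph{linear} process (Lii and Rosenblatt, 1982; Findley, 1986; Cheng, 1992; Gouri\'eroux and Zako\"ian, 2015). We prove a counterpart for the processes $\xi_t+F_1(\xi_{t-1})+\dots+F_r(\xi_{t-r})$. One step leads to a pair of variables having an additive noise representation in both directions. That situation was studied by Hoyer et al.\ (2009) and Zhang and Hyv\"arinen (2009), whose idea of differentiating the joint log-density we use.

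Section~\ref{s:model} presents the model and two examples of non-identification. Section~\ref{s:ident} states the main results and reduces them to the theorem on moving averages, which is proved in Section~\ref{s:proof}. Testing and estimation are treated in Section~\ref{s:test}.

\section{A nonparametric log-volatility model}\label{s:model}

Let $r\geq1$ and consider
\begin{equation}\label{model}
\epsilon_t=\sigma_t\eta_t,\qquad
\log\sigma_t^2=\sum_{i=1}^r a_{i,s_{t-i}}\log\sigma_{t-i}^2+\sum_{i=1}^r g_i(\eta_{t-i}),
\end{equation}
where $(\eta_t)$ is iid with density $p$. A \emph{model} is a triple $M=(\ba,(g_i),p)$, with $\ba=(a_{i,\pm})\in\R^{2r}$, which satisfies the following conditions.
\begin{itemize}
\item[{\bf A1:}] $p$ is positive and continuous on $\R\setminus\{0\}$, $|x|p(x)$ is bounded, $E\eta_0^2=1$, and $E|\eta_0|^{-\delta}<\infty$ for some $\delta>0$.
\item[{\bf A2:}] The $g_i$ are real-analytic on $\R\setminus\{0\}$. For each linear combination $g$ of them, $xg'(x)$ has finite limits as $x\to0^\pm$ and limits in $[-\infty,\infty]$ as $x\to\pm\infty$.
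\end{itemize}
Model (\ref{hybrid}) corresponds to $a_{i,s}=\alpha_{i,s}+\beta_i$ and
$$g_i(x)=\omega/r+\omega_{i-}1_{\{x<0\}}+\alpha_{i,s}\log x^2+\gamma_{i,s}|x|,\qquad s=\sgn x.$$
The Beta-$t$-EGARCH (see Harvey and Sucarrat, 2014) is also covered. Adding to the $g_i$ constants with sum zero does not change (\ref{model}), and we regard the resulting models as equal.

Suppose that $E\log^+|g_i(\eta_0)|<\infty$ and that the companion matrices with first row $(a_{i,s_{t-i}})_{i\leq r}$ have a negative top Lyapunov exponent. Then (\ref{model}) has a unique strictly stationary solution, which is ergodic and nonanticipative (Bougerol and Picard, 1992, Theorem 1.1). In (\ref{hybrid}), this condition does not involve the $\gamma_{i,s}$. Our identification results do not require it.

\subsection{Responses to news}

For $s=\pm$ and $sx>0$, let
$${\cal A}_s(z)=1-\sum_{i=1}^ra_{i,s}z^i,\qquad {\cal N}(x,z)=\sum_{i=1}^r xg_i'(x)z^i,\qquad \Psi(x,z)=\frac{{\cal N}(x,z)}{{\cal A}_s(z)}.$$
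The coefficient of $z^k$ in $\Psi(x,z)$ is the elasticity of $\sigma_{t+k}^2$ with respect to $\eta_t$ at $\eta_t=x$, when the intermediate returns have sign $s$. On each half-line, $\Psi$ does not depend on $x$ in an AS-Log-GARCH, and is proportional to $|x|$ in an EGARCH.

We call $M$ \emph{log-normal on side $s$} if $\log\eta_0^2$ is Gaussian given $s_0=s$ and every $g_i$ is an affine function of $\log x^2$ on $\{sx>0\}$. This cannot happen when $p$ is bounded away from zero near the origin.

Put $\xi_t=\log\eta_t^2$ and
$$X_t(\ba)=\log\epsilon_t^2-\sum_{i=1}^ra_{i,s_{t-i}}\log\epsilon_{t-i}^2 .$$
Any solution of (\ref{model}) satisfies
\begin{equation}\label{ma}
X_t(\ba)=\sum_{j=0}^rF_{j,s_{t-j}}(\xi_{t-j}),\qquad F_{0,s}(x)=x,\quad F_{j,s}(x)=g_j(se^{x/2})-a_{j,s}x\quad(j\geq1).
\end{equation}

\subsection{Different models with the same returns}

In the next result, $r=1$ and the signs are symmetric and independent of the $|\eta_t|$.

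\begin{prop}\label{p:ex}
(i) A symmetric Log-GARCH(1,1) with $|\alpha+\beta|<1$, $\beta\neq0$ and Gaussian $\xi_t$ has the same stationary returns, in law, as a Log-GARCH(1,1) in which $\beta$ is replaced by $1/\beta$.

(ii) Let $0<\beta<1$ and $|\eta_t|=Y_t/(EY_t^2)^{1/2}$. Consider the EGARCH(1,1)
$$\log\sigma_t^2=\omega+\beta\log\sigma_{t-1}^2-2(1-\beta)Y_{t-1}.$$
For suitable intercepts, the densities $e^{-y}$ and $\{\beta+(1-\beta)y\}e^{-y}$, $y>0$, for $Y_t$ give the same law of the stationary returns. The two coefficients of $|\eta_{t-1}|$ are different.
\end{prop}
{\bf Proof:} It suffices to compare the laws of the processes $X_t(\ba)$. In (i), this is the Gaussian MA(1) $\omega+\xi_t-\beta\xi_{t-1}$. Keep $\alpha+\beta$, replace $\beta$ by $1/\beta$, multiply the variance of $\xi_t$ by $\beta^2$ and adjust the constants.

In (ii), up to a constant, $X_t(\ba)=2\log Y_t-2\beta\log Y_{t-1}-2(1-\beta)Y_{t-1}$. Under the first density, $(2\log Y_t,\,-2\beta\log Y_t-2(1-\beta)Y_t)$ has characteristic function
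$$\varphi(u,v)=\Gamma\{1+2i(u-\beta v)\}\,\{1+2i(1-\beta)v\}^{-1-2i(u-\beta v)}.$$
Under the second, $\varphi$ is multiplied by $\{1+2i(1-\beta)u\}/\{1+2i(1-\beta)v\}$. These factors cancel in the joint characteristic function $\prod_t\varphi(u_t,u_{t+1})$ of the process. Finally, $EY_t^2$ equals $2$ in one case and $6-4\beta$ in the other. \zak

\section{Identification from the returns}\label{s:ident}

The next assumptions will be made on the true model only.
\begin{itemize}
\item[{\bf A3:}] For each sign $s$, $M$ is not log-normal on side $s$, no root is common to all the polynomials ${\cal A}_s$ and ${\cal N}(x,\cdot)$, $sx>0$, and one of these polynomials has degree $r$.
\item[{\bf A4:}] For at least one sign $s$, the function ${\cal A}_s(1)\log x^2+\sum_ig_i(x)$ is one-to-one on $\{sx>0\}$.
\end{itemize}
In (\ref{hybrid}), the polynomial conditions say that $\sum\alpha_{i,s}z^i$, $\sum\gamma_{i,s}z^i$ and $1-\sum\beta_iz^i$ have no common root and that $(\alpha_{r,s},\gamma_{r,s},\beta_r)\neq0$. Assumption {\bf A4} holds if $\sum\beta_i<1$ and $\sum\gamma_{i,-}\geq0$.

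\begin{theo}[{\bf Identification without invertibility}]\label{t:main}
Let $(\epsilon_t)$ and $(\wt\epsilon_t)$ be any solutions of two models $M$ and $\wt M$ of order $r$. Suppose that $(\epsilon_1,\dots,\epsilon_{4r+1})$ and $(\wt\epsilon_1,\dots,\wt\epsilon_{4r+1})$ have the same law.

(i) For each sign $s$, either both models are log-normal on side $s$, or there is $\lambda_s>0$ such that $\wt\Psi(\lambda_sx,\cdot)=\Psi(x,\cdot)$ whenever $sx>0$.

(ii) If $M$ satisfies {\bf A3}, then $\wt\ba=\ba$, and there are $\lambda>0$ and constants $d_i$ with sum zero such that
$$\wt g_i(\lambda x)=g_i(x)+(a_{i,\sgn x}-1/r)\log\lambda^2+d_i,\qquad x\neq0 .$$
That is, the volatility equation of $\wt M$ is that of $M$, written for $(\sigma_t/\lambda,\lambda\eta_t)$.

(iii) If $M$ satisfies {\bf A3} and {\bf A4}, then $\lambda=1$ and $\wt p=p$, so that $\wt M=M$.
\end{theo}
Proposition~\ref{p:ex} shows that the log-normal exception is real and that {\bf A4} cannot be dropped from (iii). Part (i) applies to models of different orders, since zero coefficients can be added. In particular, it separates the two families compared by FWZ.

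\begin{cor}
Within the innovation laws satisfying {\bf A1}, a model (\ref{hybrid}) with some $\gamma_{i,s}\neq0$ never has the same law of returns as an AS-Log-GARCH, whatever the orders and the coefficients.
\end{cor}

Theorem~\ref{t:main} follows from a result which does not refer to volatility. A \emph{regular pair} $(\bF,f)$ of order $r$ consists of
\begin{itemize}
\item a bounded, positive, continuous density $f$ on $\R$ with $\int e^{\delta|x|}f(x)dx<\infty$ for some $\delta>0$;
\item a real-analytic curve $\bF=(F_0,\dots,F_r):\R\to\R^{r+1}$ with $F_0(x)=x$, such that for every $\bw\in\R^{r+1}$ the function $\bw\cdot\bF'$ has a finite limit at $-\infty$ and a limit in $[-\infty,\infty]$ at $+\infty$.
\end{itemize}
For $(\xi_t)$ iid with density $f$, set $X_t=\sum_{j=0}^rF_j(\xi_{t-j})$ and $\varphi(\bw)=Ee^{i\bw\cdot\bF(\xi_0)}$. The pair is \emph{Gaussian linear} if $f$ is Gaussian and $\bF$ is affine.

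\begin{theo}[{\bf Uniqueness of additive moving averages}]\label{t:ma}
Let $(\bF,f)$ and $(\wt\bF,\wt f)$ be regular pairs of order $r$, not both Gaussian linear. If $(X_0,\dots,X_r)$ and $(\wt X_0,\dots,\wt X_r)$ have the same law, there is $\bc=(c_0,\dots,c_r)$ such that
\begin{equation}\label{translate}
\wt\bF(x+c_0)=\bF(x)+\bc\quad\mbox{for all }x,
\end{equation}
and $\sum_jc_j=0$. The ratio $\rho=\wt\varphi/\varphi$ determines $\bc$: for all $\bw\in\R^{r+1}$ and $h\in\R$,
\begin{equation}\label{slow}
\frac{\rho\{(Rt+h)\bw\}}{\rho(Rt\bw)}\to e^{ih\bc\cdot\bw}\quad\mbox{as }R\to\infty,\mbox{ locally in measure in }t .
\end{equation}
If $\sum_jF_j$ is one-to-one, then $\wt\xi_0$ has the law of $\xi_0+c_0$.
\end{theo}
{\bf Proof:} See Section~\ref{s:proof}, where it is also shown that $\varphi$ is nonzero almost everywhere (a.e.) on each linear subspace. \zak

\noindent{\bf Proof of Theorem~\ref{t:main}:} Number the returns from $-2r$ to $2r$, and let
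\begin{equation}\label{block}
\bB_t(\ba)=\big(X_{t-r}(\ba),\dots,X_{t+2r}(\ba),\,s_{t-2r},\dots,s_{t+2r}\big).
\end{equation}
We only use that $\bB_0(\wt\ba)$ has the same law under both models. Let $f_s$ be the density of $\xi_0$ given $s_0=s$. By {\bf A1} and {\bf A2}, the curve $\bF_s=(F_{j,s})_j$ of (\ref{ma}) and $f_s$ form a regular pair.

(i) Condition on $s_{-2r}=\dots=s_{2r}=s$. With $B$ the lag operator, consider
$$V_t={\cal A}_s(B)X_t(\wt\ba)=\wt{\cal A}_s(B)X_t(\ba),\qquad t=0,\dots,2r.$$
Under $M$, this is the moving average of a regular pair of order $2r$, whose curve is formed by the coefficients of $\wt{\cal A}_s(z)\sum_jF_{j,s}(x)z^j$. Under $\wt M$ the same holds with ${\cal A}_s(z)\sum_j\wt F_{j,s}(x)z^j$. If both pairs are Gaussian linear, both models are log-normal on side $s$. Otherwise we differentiate (\ref{translate}). Since $\sum_jF'_{j,s}(x)z^j={\cal A}_s(z)+\frac12{\cal N}(se^{x/2},z)$, this gives, for some $\lambda_s>0$,
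\begin{equation}\label{poly}
\wt{\cal A}_s(z)\,{\cal N}(x,z)={\cal A}_s(z)\,\wt{\cal N}(\lambda_sx,z),\qquad sx>0 .
\end{equation}

(ii) By (\ref{poly}) and {\bf A3}, there is a polynomial $Q$ with $\wt{\cal A}_s=Q{\cal A}_s$ and $\wt{\cal N}(\lambda_sx,\cdot)=Q{\cal N}(x,\cdot)$. The degree condition forces $Q=1$. Hence $\wt\ba=\ba$, and Theorem~\ref{t:ma} applies to $(\bF_s,f_s)$ and $(\wt\bF_s,\wt f_s)$, giving vectors $\bc_+$ and $\bc_-$.

Given the signs, $(X_0(\ba),\dots,X_r(\ba))$ has characteristic function $\prod_{t=-r}^r\varphi_{s_t}(u_t,\dots,u_{t+r})$, with $u_t=0$ outside $\{0,\dots,r\}$. Comparing two sign sequences which differ only in $s_0$ yields $\wt\varphi_+\varphi_-=\wt\varphi_-\varphi_+$. Thus $\rho_+=\rho_-$, and (\ref{slow}) gives $\bc_+=\bc_-=:\bc$. With $\lambda=e^{c_0/2}$ and $d_i=c_i+c_0/r$, (\ref{translate}) is the announced relation.

(iii) For the sign in {\bf A4}, $\sum_jF_{j,s}$ is one-to-one, so $\rho_s(\bw)=e^{i\bc\cdot\bw}$. This then holds for both signs. The signs have the same law in both models, so $\wt\eta_0$ has the law of $\lambda\eta_0$. The second moments give $\lambda=1$. \zak

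\section{Uniqueness of additive moving averages}\label{s:proof}

The law of $(X_t)$ determines $\varphi$ up to a factor which cancels between consecutive dates. We eliminate this factor and let the frequencies tend to infinity, where $\varphi$ is governed by the tangents to the curve $\bF$. This identifies the curve outside a few explicit families, which are then separated through the poles of their transforms.

Write $\bF(x)=(x,\bH(x),G(x))$ and $\bw=(u,\bz,v)$, the middle terms being absent when $r=1$. Let $\be_0$ and $\be_r$ be the first and last basis vectors. The symbol $\doteq$ means equality near the origin up to a factor $Ce^{i\bc\cdot\bw}$. To \emph{translate} a pair is to replace it by $(\bF(\cdot+c_0)-\bc,f(\cdot+c_0))$, which multiplies $\varphi$ by $e^{-i\bc\cdot\bw}$. In this section $\alpha,\beta,C$ denote generic constants.

\subsection{Identities for the characteristic functions}

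Each function $\bw\cdot\bF(x)$ is bounded above by $C(1+|x|)$ or below by $-C(1+|x|)$. So $t\mapsto\varphi(t\bw)$ is the boundary value of a nonzero bounded holomorphic function in a strip, and its real zeros form a null set. It follows that $\varphi\neq0$ a.e.\ on every linear subspace.

The characteristic function of $\sum u_tX_t$ at $1$ is $\prod_t\varphi(u_t,\dots,u_{t+r})$. Let
$$\pi_-(w_1,\dots,w_r)=\prod_{j=1}^r\rho(0,\dots,0,w_1,\dots,w_j),\qquad \pi_+(w_1,\dots,w_r)=\prod_{j=1}^r\rho(w_j,\dots,w_r,0,\dots,0).$$
Under the hypothesis of Theorem~\ref{t:ma}, blocks of length $r$ give $\pi_-\pi_+=1$. Blocks of length $r+1$ give $\pi_-(u,\bz)\rho(\bw)\pi_+(\bz,v)=1$. Hence $\rho(\bw)=\pi_+(u,\bz)/\pi_+(\bz,v)$ near the origin and a.e.\ on every subspace. This has three consequences:
\begin{gather}
\rho(t,\dots,t)=1\quad\mbox{for a.e. }t,\label{diag}\\
\prod_t\rho(u_t,\dots,u_{t+r})=1\quad\mbox{for small finitely supported }(u_t),\label{chain}
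\end{gather}
and, for all values of the variables by continuity,
\begin{equation}\label{cross}
\varphi(u,\bz,v)\varphi(u',\bz,v')\wt\varphi(u,\bz,v')\wt\varphi(u',\bz,v)
=\wt\varphi(u,\bz,v)\wt\varphi(u',\bz,v')\varphi(u,\bz,v')\varphi(u',\bz,v).
\end{equation}
In particular $\wt\varphi(u,\bzero,v)=\rho_1(u)\rho_2(v)\varphi(u,\bzero,v)$, where $\rho_1(u)=\rho(u\be_0)$ and $\rho_2(v)=\rho(v\be_r)$. Identity (\ref{cross}) is unaffected by translations.

Say that $\varphi$ has property $T(\bd)$ if, for all $\bw,t_1,t_2,t_3$, the product of the values
$$\varphi(\bw+k_1t_1\be_0+k_2t_2\be_r+k_3t_3\bd),\qquad (k_1,k_2,k_3)\in\{0,1\}^3,$$
over even $k_1+k_2+k_3$ equals their product over odd $k_1+k_2+k_3$. This holds if $\bd\cdot\bF$ is constant. Under (\ref{cross}), $\varphi$ has property $T(\bd)$ if and only if $\wt\varphi$ has it.

\subsection{High frequencies}

Call $\bw$ \emph{generic} if $\bw\cdot\bF'$ has nonzero limits at $\pm\infty$ and only simple zeros, which are then finite in number. For any $\bw$, the vector $\bw+t\be_0$ is generic for $t$ outside a closed countable set. For generic $\bw$ define
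$$Z_R(\bw,\bh)=\sum_{x:\,\bw\cdot\bF'(x)=0}\frac{\sqrt{2\pi}\,f(x)}{|\bw\cdot\bF''(x)|^{1/2}}
\exp\Big\{i(R\bw+\bh)\cdot\bF(x)+\frac{i\pi}4\sgn\bw\cdot\bF''(x)\Big\}.$$
For fixed $\bw$ and $\bh$, as $R\to\infty$,
\begin{equation}\label{sp}
\sqrt R\,\varphi\{R(\bw+t\be_0)+\bh\}-Z_R(\bw+t\be_0,\bh)\to0\quad\mbox{locally in measure in }t.
\end{equation}
To see this, take a compact interval ${\cal T}$ of generic values of $t$. Both terms are linear in $f$, with $L^2({\cal T})$ norm at most $C\|f\|_2$ uniformly in $R$. For the first this is Plancherel's formula. For the second it follows from the change of variable $t=-\bw\cdot\bF'(x)$, which has bounded multiplicity over ${\cal T}$. For $f\in C_c^\infty$ the convergence is uniform on ${\cal T}$ by the stationary phase formula (H\"ormander, 1990, Section 7.7). Density in $L^2$ gives (\ref{sp}).

Let $\Omega$ be the set of $\bw$ such that $\bw\cdot\bF'$ has a nonzero limit at $-\infty$ and has a smallest zero $x(\bw)$ which is simple. Since $\bF'$ converges at $-\infty$, $\Omega$ is an open symmetric cone on which $x(\bw)$ is analytic. On $\Omega$ put
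$$L(\bw)=\bw\cdot\bF(x(\bw)),\qquad K(\bw)=f(x(\bw))\,|\bw\cdot\bF''(x(\bw))|^{-1/2}.$$
The function $L$ is homogeneous of degree one, and $\nabla L(\bw)=\bF(x(\bw))$.

\begin{lem}\label{l:match}
Consider regular pairs indexed by two disjoint finite sets $I$ and $J$ of equal size. Suppose that $\prod_I\varphi_i(\bw_i)=\prod_J\varphi_j(\bw_j)$ on a linear space ${\cal E}$ of families $(\bw_i)_{i\in I\cup J}$ which contains the constant families. Fix $(\bw_i)\in{\cal E}$.

(a) For a.e.\ $t$, the functions $Z_{i,R}(\bw_i+t\be_0,\cdot)$ converge along some sequence $R\to\infty$ to exponential polynomials $Z_i$, and $\prod_IZ_i(\bh_i)=\prod_JZ_j(\bh_j)$ for all $(\bh_i)\in{\cal E}$.

(b) If $\bw_i\in\Omega_i$ for $i\in I$, then $\bw_j+t\be_0\in\Omega_j$ for $j\in J$ and a.e.\ small $t$.

(c) If $\bw_i\in\Omega_i$ for $i\in I\cup J$, then $\sum_I\nabla L_i(\bw_i)=\sum_J\nabla L_j(\bw_j)$ and $\prod_IK_i(\bw_i)=\prod_JK_j(\bw_j)$.
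\end{lem}
{\bf Proof:} Choose a sequence of $R$ along which (\ref{sp}) holds for a.e.\ $t$, for all indices and all $(\bh_i)$ in a countable dense subset of ${\cal E}$. Fix such a $t$ and extract a subsequence along which the finitely many phases converge. This proves (a).

A function $Z_i$ is nonzero exactly when its sum is nonempty, and a product of nonzero exponential polynomials is nonzero. This proves (b).

For (c), take all $\bh_i$ equal to $\bh$. Each $Z_i$ has exactly one term of lowest frequency in $h_0$, the one indexed by the smallest zero. The products of these terms agree on the two sides. Compare their frequencies and moduli, and let $t\to0$. \zak

We shall often use the following fact. Let $\Lambda(u,v)$ be continuous and homogeneous of integer degree $n$ near a point with $uv\neq0$. If $\partial_u\partial_v\Lambda=0$ in the sense of distributions, then
\begin{equation}\label{hom}
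\Lambda=\alpha u^n+\beta v^n\quad(n\neq0),\qquad \Lambda=\alpha\log|u/v|+\beta\quad(n=0).
\end{equation}
Indeed $\partial_u\Lambda$ and $\partial_v\Lambda$ are multiples of $u^{n-1}$ and $v^{n-1}$, and Euler's relation applies.

\subsection{Three explicit families}

A pair is of normal, gamma or beta type if, up to an additive constant, $\bF(\xi_0)$ has the respective form
$$\begin{array}{lll}
\bl Y+\bm Y^2/2, & Y\sim N(0,1), & \ell_0>0,\ m_0=0;\\
\bl\log Y+\bm Y, & Y\sim\mbox{Gamma}(k), & \ell_0\neq0,\ m_0=0;\\
\bl\log Y+\bm\log(1-Y), & Y\sim\mbox{Beta}(k,k'), & \ell_0=-m_0\neq0,\ \ell_r=0\neq m_r.
\end{array}$$
In the sense of $\doteq$, the corresponding functions $\varphi$ are
\begin{equation}\label{cf}
\frac{\exp\big\{-\frac{(\bl\cdot\bw)^2}{2(1-i\bm\cdot\bw)}\big\}}{(1-i\bm\cdot\bw)^{1/2}},\qquad
\frac{\Gamma(k+i\bl\cdot\bw)}{(1-i\bm\cdot\bw)^{k+i\bl\cdot\bw}},\qquad
\frac{\Gamma(k+i\bl\cdot\bw)\,\Gamma(k'+i\bm\cdot\bw)}{\Gamma\{k+k'+i(\bl+\bm)\cdot\bw\}}.
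\end{equation}
The last two types arise from the equation
\begin{equation}\label{flat}
G''=G'(\nu+\mu G').
\end{equation}
It has non-affine solutions on the whole line only if $\nu\neq0$. Up to a constant, they are $Ce^{\nu x}$ if $\mu=0$, and $-\mu^{-1}\log(1+Ce^{\nu x})$ with $C>0$ if $\mu\neq0$. For all of them, $G''$ has no zero and $\inf|G'|=0$.

\begin{lem}\label{l:three}
Suppose that $G$ is not affine and that $\varphi$ has property $T(\nu\be_0+\mu\be_r)$ with $(\nu,\mu)\neq0$. Then the pair is of gamma type if $\mu=0$, and of beta type if $\mu\neq0$.
\end{lem}
{\bf Proof:} We work on the nonempty set $\Omega\cap\{\bz=\bzero\}$, where $u+vG'(x)=0$ for $x=x(u,\bzero,v)$. By Lemma~\ref{l:match}(c), the operator ${\cal D}=\partial_u\partial_v(\nu\partial_u+\mu\partial_v)$ annihilates $\bF(x)=\nabla L$ and, in the sense of distributions, $\log K$. Thus ${\cal D}L$ is locally constant, and it is zero by homogeneity. So, locally, $\partial_u\partial_vL=C/(\mu u-\nu v)$. Since $\partial_u\partial_vL=-G'/(vG'')$, we get $CG''=G'(\nu+\mu G')$ with $C\neq0$. After rescaling $(\nu,\mu)$, (\ref{flat}) holds on an interval, hence on $\R$.

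In particular, $x$ is a smooth function of the slope $y=-u/v=G'(x)$ throughout $G'(\R)$. On functions of $y$, the equation ${\cal D}=0$ is a linear differential equation of order three, whose leading coefficient $y(\nu+\mu y)$ does not vanish on $G'(\R)$. Its solutions are therefore spanned by $1$, $x$ and $G(x)$. The components of $\bH(x)$ are solutions. So is $\log f(x)$, because ${\cal D}$ annihilates
$$\log|vG''(x)|=\log|u|-\log|v|+\log|\mu u-\nu v|.$$
The two explicit forms of $G$ now give the two types. \zak

Identify two vectors of $\R^{r+1}$ when, extended by zeros, they differ by a shift of the index. For $k>0$ and $\bl\neq\bzero$, let ${\cal P}(k,\bl)$ be the set of classes of the vectors $\bl/(k+n)$, $n=0,1,\dots$ This set lies on one half-line. It determines $k$, through the ratio of its two largest elements.

\begin{lem}\label{l:poles}
Assume (\ref{chain}), and let $\Pi$ be a ratio of finite products of factors $\Gamma(k_j+i\bl_j\cdot\bw)$ with $k_j>0$ and $\bl_j\neq\bzero$.

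(a) Suppose that both pairs are of normal type, or that
$$\rho\doteq(1-i\bm\cdot\bw)^{k+i\bl\cdot\bw}\,(1-i\wt\bm\cdot\bw)^{-\wt k-i\wt\bl\cdot\bw}\;\Pi\qquad\mbox{with }\ell_0\wt\ell_0\neq0.$$
Then $\wt\bm=\bm$. If $\bm\neq\bzero$, then also $\wt\bl=\bl$.

(b) If $\rho\doteq\Pi$, the sets ${\cal P}(k_j,\bl_j)$ of the numerator and those of the denominator have the same union, counted with multiplicity.
\end{lem}
{\bf Proof:} For a real sequence $(u_t)$ supported on $\{-r,\dots,2r\}$, write $\bl[t]=\sum_j\ell_ju_{t+j}$. Choose $(u_t)$ outside countably many hyperplanes, so that the linear forms met below take equal values only when they are identical. By (\ref{chain}), $\sum_t\log\rho\{-i\zeta(u_t,\dots,u_{t+r})\}$ vanishes near $\zeta=0$. The second derivative of each term is meromorphic in $\zeta\in\mathbb C$, so all poles cancel.

A factor $\Gamma(k+\zeta\bl[t])$ contributes the principal parts $(\zeta-\zeta_n)^{-2}$ at $\zeta_n=-(k+n)/\bl[t]$. This gives (b), and shows that $\Pi$ contributes no residue.

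A factor $(1-\zeta\bm[t])^{k+\zeta\bl[t]}$ contributes the residue $\bl[t]$ at $1/\bm[t]$. If $\bm\neq\bzero$, cancellation at $1/\bm[0]$ requires $\wt\bm[t]=\bm[0]$ and $\wt\bl[t]=\bl[0]$ for some $t$. As $\ell_0\wt\ell_0\neq0$, we have $t=0$. The case $\wt\bm\neq\bzero$ is symmetric. For the normal type we argue in the same way with the triple pole at $1/\bm[t]$, whose coefficient is $-\bl[t]^2/\bm[t]^3$, and we use $\ell_0,\wt\ell_0>0$. \zak

Only second derivatives were used, so the lemma remains valid after translating the pairs.

\subsection{Proof of Theorem~\ref{t:ma}}

If $G$ is constant, (\ref{cross}) at $\bz=\bzero$ shows that $\wt\xi_0$ and $\wt G(\wt\xi_0)$ are independent, so $\wt G$ is constant. The theorem is then trivial for $r=1$. For $r>1$ we add the constants to the preceding components and lower $r$. By symmetry, we may thus assume that neither $G$ nor $\wt G$ is constant. The proof has five steps.
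\begin{itemize}
\item[{\it i)}] If $G$ and $\wt G$ are affine, $\wt\bF(\wt\xi_0)$ has the law of $\bF(\xi_0)+\bc$ for some $\bc$.
\item[{\it ii)}] It is impossible that exactly one of $G$ and $\wt G$ is affine.
\item[{\it iii)}] If neither is affine, $\Omega\cap\wt\Omega$ contains a point $(u,\bzero,v)$ with $uv\neq0$.
\item[{\it iv)}] In that case (\ref{translate}) holds.
\item[{\it v)}] The remaining assertions hold.
\end{itemize}

\noindent{\bf Step {\it i)}.} We first show, using (\ref{cross}) alone, that one of the following holds:
\begin{itemize}
\item[(A)] $\wt\bF(\wt\xi_0)$ has the law of $\bF(\xi_0)+\bc$ for some $\bc$;
\item[(B)] both pairs are of normal type;
\item[(C)] $\rho\doteq\{(1-i\bm\cdot\bw)/(1-i\wt\bm\cdot\bw)\}^{k+i\bl\cdot\bw}$, with $\ell_0\neq0$ and $\bm\neq\wt\bm$.
\end{itemize}
Lemma~\ref{l:poles}(a) then excludes (C). It also reduces (B) to (A), since the pairs are not both Gaussian linear.

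Let $\theta,\wt\theta\neq0$ be the slopes of $G,\wt G$. For small $\bz$, let $f_{\bz}=fe^{i\bz\cdot\bH}$ and $\Phi_{\bz}(t)=\int e^{itx}f_{\bz}(x)dx$, which is analytic near the real line. By (\ref{cross}), near the origin,
$$\theta\,(\log\Phi_{\bz})''(u+\theta v)=\wt\theta\,(\log\wt\Phi_{\bz})''(u+\wt\theta v).$$
If $\theta\neq\wt\theta$, both sides are constant in $(u,v)$. Then $f_{\bz}$ and $\wt f_{\bz}$ are exponentials of quadratic polynomials, and (B) holds.

If $\theta=\wt\theta$, then $\wt\Phi_{\bz}(t)=C_{\bz}e^{i\tau_{\bz}t}\Phi_{\bz}(t)$ for all $t$, where $\tau_{\bz}\in\mathbb C$ is continuous in $\bz$ and $\tau_{\bzero}$ is real. After a translation, $\tau_{\bzero}=0$ and $\wt f=f$. If $\wt\bH-\bH$ is constant, (A) holds, so suppose that it is not. When $\tau_{\bz}$ is real,
\begin{equation}\label{shift}
\wt f_{\bz}(x)=C_{\bz}f_{\bz}(x-\tau_{\bz}).
\end{equation}
Taking moduli then gives $\tau_{\bz}=0$, so that $\bz\cdot(\wt\bH-\bH)$ is constant. Hence $\tau_{\bz}$ is nonreal for some arbitrarily small $\bz$. For such a $\bz$, both $\Phi_{\bz}$ and $e^{i\tau_{\bz}t}\Phi_{\bz}$ are in $L^2$. So $f_{\bz}$ is the $L^2$ boundary value of a function holomorphic in a strip, whose values on the other edge are given by (\ref{shift}). The function $f=f_{\bz}e^{-i\bz\cdot\bH}$ is real, hence real-analytic by the reflection principle. Therefore (\ref{shift}) holds between holomorphic functions near any given real point, for all small $\bz$.

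Let $\psi=f'/f$, and work near a point where $\psi'\neq0$. Take $\bomega$ such that $\bomega\cdot(\wt\bH-\bH)$ is not constant; such vectors span $\R^{r-1}$. With $h=i\bomega\cdot\bH'$ and $\wt h=i\bomega\cdot\wt\bH'$, (\ref{shift}) gives
$$(\psi+t\wt h)(x)=(\psi+th)(x-\tau_{t\bomega}).$$
By the implicit function theorem, $-\tau_{t\bomega}=b_1t+b_2t^2+b_3t^3+\cdots$ is analytic in $t$. The coefficients of $t$, $t^2$ and $t^3$ give
\begin{gather*}
\wt h-h=b_1\psi',\qquad b_2\psi'+\tfrac12b_1^2\psi''+b_1h'=0,\\
b_3\psi'+b_1b_2\psi''+\tfrac16b_1^3\psi'''+b_2h'+\tfrac12b_1^2h''=0 .
\end{gather*}
Thus $b_1\neq0$, and $h,\wt h$ belong to the span of $1,\psi,\psi'$. Eliminating $h$ leaves $b_1^3\psi'''=12(b_3-b_2^2/b_1)\psi'$. So $\psi'''=b\psi'$ on $\R$, with $b$ real.

If $b<0$, $\log f$ is linear plus periodic, and $f$ is not integrable. If $b=0$, integrability makes $f$ Gaussian, so $\bH$ and $\wt\bH$ are quadratic and (B) holds. If $b=\nu^2>0$, we choose the sign of $\nu$ and translate both pairs so that, up to constants,
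$$\log f=k\nu x-e^{\nu x}-Ce^{-\nu x},\qquad \bF=\nu x\,\bl+e^{\nu x}\bm+e^{-\nu x}\bm_*,$$
and similarly for $\wt\bF$. Here $\ell_0=1/\nu$, $\ell_r=\theta/\nu$ and $m_0=m_r=0$. In the logarithm of (\ref{shift}), compare the coefficients of $e^{\nu x}$ and the constant terms. We obtain
$$e^{\nu\tau_{\bz}}=\frac{1-i\bm\cdot\bw}{1-i\wt\bm\cdot\bw},\qquad \rho\doteq C_{\bz}e^{i\tau_{\bz}(u+\theta v)}\doteq e^{\nu\tau_{\bz}(k+i\bl\cdot\bw)}.$$
Since $\tau_{\bz}$ is not identically zero, this is (C).

\medskip\noindent{\bf Step {\it ii)}.} Suppose that $G$ is affine with slope $\theta$ and that $\wt G$ is not affine. Then $\varphi$, and hence $\wt\varphi$, has property $T(\theta\be_0-\be_r)$. By Lemma~\ref{l:three}, $\wt\varphi$ has the third form in (\ref{cf}).

The factor $\varphi^*=\Gamma(k'+i\bm\cdot\bw)/\Gamma(k')$ is the characteristic function of a non-Gaussian regular pair with linear curve $x\bm/m_0$. Of the other two Gamma factors, one does not involve $v$ and the other does not involve $u$. So $\varphi$ and $\varphi^*$ satisfy (\ref{cross}), and they fall under (A) or (C). Now
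$$\rho\doteq\frac{\varphi^*}{\varphi}\cdot\frac{\Gamma(k+i\bl\cdot\bw)}{\Gamma\{k+k'+i(\bl+\bm)\cdot\bw\}}.$$
Lemma~\ref{l:poles}(a) excludes (C). Under (A), Lemma~\ref{l:poles}(b) gives $k=k+k'$, which is false.

\medskip\noindent{\bf Step {\it iii)}.} The ranges of $|G'|$ and $|\wt G'|$ are nondegenerate intervals. Suppose first that their interiors meet. Then there are $y\neq0$ and $\iota=\pm1$ with $(-y,\bzero,1)\in\Omega$ and $(-\iota y,\bzero,1)\in\wt\Omega$. Apply Lemma~\ref{l:match}(b) to (\ref{cross}) with $(u,v)=(-y,1)$ and $(u',v')=\iota(u,v)$. It gives $(t-y,\bzero,1)\in\Omega\cap\wt\Omega$ for a.e.\ small $t$, as required.

By symmetry, it remains to exclude that $|\wt G'|\leq y_0\leq|G'|$ for some $y_0>0$. In that case $G$ is a diffeomorphism of $\R$. Let $(\xi_n)$ and $(\wt\xi_n)$ be independent iid sequences with densities $f$ and $\wt f$, and let $(\zeta_n),(\wt\zeta_n)$ be another such couple. The processes
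\begin{equation}\label{two}
\left\{\begin{array}{l}U_n=\wt\xi_n+\xi_{n-1}\\ V_n=\wt G(\wt\xi_n)+G(\xi_n)\end{array}\right.
\qquad\mbox{and}\qquad
\left\{\begin{array}{l}U_n=\zeta_n+\wt\zeta_{n-1}\\ V_n=G(\zeta_n)+\wt G(\wt\zeta_n)\end{array}\right.
\end{equation}
have the same law, because both characteristic functions equal
$$\prod_n\rho_1(u_n)\rho_2(v_n)\varphi(u_n,\bzero,v_n)\varphi(u_{n+1},\bzero,v_n).$$

In the first system, $\xi_n=G^{-1}\{V_n-\wt G(U_n-\xi_{n-1})\}$. An error $e$ in $\xi_{n-1}$ produces an error at most $y_0^{-1}|\wt G(\wt\xi_n-e)-\wt G(\wt\xi_n)|\leq|e|$ in $\xi_n$. As $\wt G$ is analytic and not affine, the ratio of the errors is bounded away from $1$ when $|\wt\xi_n|\leq1$ and $|e|$ lies in a compact subset of $(0,\infty)$. The recursion started from $0$ in the remote past therefore converges in probability to $\xi_n$. So $\xi_n$ is a function of $(U_k,V_k)_{k\leq n}$. In the second system, $\zeta_n=G^{-1}\{V_n-\wt G(U_{n+1}-\zeta_{n+1})\}$, and likewise $\zeta_n$ is a function of $(V_k,U_{k+1})_{k\geq n}$.

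We can thus realize both systems (\ref{two}) with the same $(U_n,V_n)$. Then
$$\wt\xi_0-\zeta_0=\wt\zeta_{-1}-\xi_{-1}$$
is a function of $(\zeta_k,\wt\zeta_k)_{k<0}$, hence independent of $\zeta_0$. Similarly
$$\wt G(\wt\xi_0)-G(\zeta_0)=\wt G(U_1-\zeta_1)-G(\xi_0)$$
is a function of $(\xi_k,\wt\xi_{k+1})_{k\geq0}$, hence independent of $\wt\xi_0$.

Let $S(x,d)=\wt G(x+d)-G(x)$. For each $d$, $S(\cdot,d)$ is analytic and nonconstant, since otherwise $|G'|\equiv y_0$. So the second difference has a density $k_2$. Then $(\zeta_0,\wt\xi_0)$ has a density, the first difference has a density $k_1$, and a.e.
\begin{equation}\label{anm}
f(x)\,k_1(y-x)=\wt f(y)\,k_2\{\wt G(y)-G(x)\}\,|G'(x)| .
\end{equation}
Put $y=x+d$. For $d$ near any $d_0$, we may solve for $k_1(d)$, average in $x$ against a test function supported where $\partial_xS\neq0$, and change variable from $x$ to $S$. This shows that $k_1$, and then $k_2$, can be taken continuous. If $k_1(d_0)=0$, then $k_2$ vanishes on the interval $S(\R,d_0)$, so $k_1$ vanishes near $d_0$. The zero set of $k_1$ is thus open and closed. Hence $k_1$ and $k_2$ are positive.

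With $q_j=(\log k_j)''$, the mixed derivative of the logarithm of (\ref{anm}) is
\begin{equation}\label{q}
q_1(y-x)=q_2\{\wt G(y)-G(x)\}\,\wt G'(y)\,G'(x)
\end{equation}
in the sense of distributions. The same averaging shows that $q_1$ and $q_2$ are smooth, and the zero set of $q_1$ is again open and closed. Since $k_1$ is integrable, $q_1\not\equiv0$. So $q_1$, $q_2$ and $\wt G'$ have no zero.

Take the mixed derivative of the logarithm of the modulus of (\ref{q}), and divide by (\ref{q}). The functions $\chi_j=(\log|q_j|)''/q_j$ satisfy $\chi_1(d)=\chi_2\{S(x,d)\}$. As $\chi_2$ is constant on each interval $S(\R,d)$, $\chi_1$ is locally constant. So both equal one constant $\chi$.

If $\chi=0$, the $\log|q_j|$ are affine and (\ref{q}) shows that $G$ solves an equation (\ref{flat}). This contradicts $|G'|\geq y_0$. If $\chi\neq0$, then $N=\log|q_1|$ solves $N''=Ce^N$ on $\R$ with $C\neq0$, and $N'^2-2Ce^N$ is constant. For $C>0$ every solution blows up in finite time. So $C<0$, $N'$ is bounded, and $q_1$ is integrable. Integrating (\ref{q}) in $x$ gives $\int q_1=\pm\wt G'(y)\int q_2$. Then $\wt G$ is affine, a contradiction.

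\medskip\noindent{\bf Step {\it iv)}.} Near the point found in {\it iii)}, Lemma~\ref{l:match}(c) and (\ref{cross}) give $\partial_u\partial_v\nabla(\wt L-L)=0$. By homogeneity,
\begin{equation}\label{sep}
\partial_u\partial_v(\wt L-L)=0 .
\end{equation}
At $\bz=\bzero$, (\ref{hom}) gives $\wt L-L=\alpha u+\beta v$. Differentiating, we get $\wt G(x+\alpha)=G(x)+\beta$ on an interval, hence on $\R$. After a translation, $\wt G=G$. This completes the step if $r=1$.

For $\bomega\in\R^{r-1}$ let $h=\bomega\cdot\bH$ and $\wt h=\bomega\cdot\wt\bH$. With all functions evaluated at $x(u,\bzero,v)$,
\begin{equation}\label{taylor}
L(u,t\bomega,v)=L(u,\bzero,v)+th-\frac{t^2h'^2}{2vG''}+\frac{t^3}{v^2}\left(\frac{h'^2h''}{2G''^2}-\frac{h'^3G'''}{6G''^3}\right)+O(t^4).
\end{equation}
By (\ref{sep}), we can apply (\ref{hom}) to each Taylor coefficient of $\wt L-L$. Put $J=\log|G'|$. The first coefficient gives $\wt\bH-\bH=\bkappa J+\mbox{const}$ on an interval, for some $\bkappa\in\R^{r-1}$. If $\bkappa=\bzero$ we are done, so suppose $\bkappa\neq\bzero$. The analytic identity $(\wt\bH'-\bH')G'=\bkappa G''$ shows that $G'$ has no zero, and the relation holds on $\R$.

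Take any $\bomega$ with $2b:=\bomega\cdot\bkappa\neq0$. Since $vG'=-u$, the second coefficient of $\wt L-L$ is $b(h'+\wt h')/u$. By (\ref{hom}), $h'+\wt h'=\alpha+\beta G'$. So the components of $\bH+\wt\bH$ lie in the span of $1,x,G$.

Adding the same element of this span to $h$ and $\wt h$ only shifts $u$ and $v$ by multiples of $t$ in $\wt L-L$, which preserves (\ref{sep}). For the third coefficient we may therefore take $\wt h=-h=bJ$. By (\ref{taylor}) it equals $2b^3(J''-J'^2/2)/(3u^2)$, so (\ref{hom}) gives
$$J''-\tfrac12J'^2=\alpha+\beta G'^2 .$$
With $q=|G'|=e^J$, the function $(J'^2+2\alpha-2\beta q^2)/q$ has zero derivative. Hence $J'^2=Q(q)$ for a polynomial $Q$ of degree at most two. There are two cases.

\smallskip
{\it First case: $Q$ is not the square of a real affine function.} Since $q$ is not constant, $Q$ is nonconstant and has simple roots. The function $q$ has limits at $\pm\infty$. A limit cannot be infinite, because $|q'|\geq Cq^{3/2}$ for large $q$ would cause blow-up in finite time. A positive limit would be a root of $Q$, and then $J''=qQ'(q)/2$ would have a nonzero limit, which is impossible. So $q\to0$ at both ends, eventually monotonically. There $\int q\,dx=\int dq/\sqrt{Q(q)}<\infty$. Thus $G$ is bounded and strictly monotone.

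Fix a small $\bz$. The functions $\varphi(u,\bz,v)$ and $\wt\varphi(u,\bz,v)$ are entire in $v$, of exponential type. For each complex $v$, they are nonzero for a.e.\ real $u$. So (\ref{cross}) with $u'=v'=0$ shows that $\varphi(0,\bz,\cdot)$ and $\wt\varphi(0,\bz,\cdot)$ have the same zeros, with multiplicities. By Hadamard's theorem their ratio is $Ce^{\tau v}$, with $\tau\in\mathbb C$. Both are Fourier transforms of measures whose support is the closure of $G(\R)$. Their exponential growth is therefore the same in every direction (Boas, 1954, Chapters 5 and 6), and $\tau=0$. As $G$ is one-to-one, $\wt fe^{i\bz\cdot\wt\bH}=Cfe^{i\bz\cdot\bH}$. This gives $\bkappa=\bzero$, so the case does not occur.

\smallskip
{\it Second case: $Q$ is such a square.} Then $G$ solves (\ref{flat}) and $J=\nu x+\mu G+\mbox{const}$. Consequently, up to constants,
$$\bF=x\btheta_1+G\btheta_2,\qquad \wt\bF=\bF+(\nu x+\mu G)(0,\bkappa,0),$$
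where $\btheta_1=(1,*,0)$ and $\btheta_2=(0,*,1)$. Choose $\bd$ orthogonal to $\btheta_1$ and $\btheta_2$ with $\bd\cdot(0,\bkappa,0)=1$. Then $\varphi$, and hence $\wt\varphi$, has property $T(\bd)$. As $\bd\cdot\wt\bF=\nu x+\mu G+\mbox{const}$, $\wt\varphi$ has property $T(\nu\be_0+\mu\be_r)$. By symmetry, so does $\varphi$. By Lemma~\ref{l:three}, the pairs are both of gamma type or both of beta type. It suffices to show that $(\wt\bl,\wt\bm)=(\bl,\bm)$, which implies (\ref{translate}).

For the gamma type this is Lemma~\ref{l:poles}(a), since $m_r\neq0$. For the beta type, (\ref{cross}) says that $\partial_u\partial_v\log\varphi=-m_0m_r(\log\Gamma)''(k'+i\bm\cdot\bw)$ is the same for both pairs. Its poles give $\wt k'=k'$ and $\wt\bm=\bm$, so $\wt\ell_0=\ell_0\neq0$. Lemma~\ref{l:poles}(b) yields, with multiplicities,
$${\cal P}(\wt k,\wt\bl)\cup{\cal P}(k+k',\bl+\bm)={\cal P}(k,\bl)\cup{\cal P}(\wt k+k',\wt\bl+\bm).$$
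If $\wt\bl\neq\bl$, the classes of these two vectors lie on different half-lines. This forces ${\cal P}(k,\bl)={\cal P}(k+k',\bl+\bm)$, which contradicts $k'>0$.

\medskip\noindent{\bf Step {\it v)}.} We now have (\ref{translate}) in all cases. Property (\ref{slow}) is clear in the situation of {\it i)}, so let $G$ be non-affine. Translate the second pair so that $\wt\bF=\bF$. We must prove (\ref{slow}) with limit $1$. Let $q=\wt f/f$. There is nothing to prove if $q$ is constant, so suppose that it is not.

Call $y\in G'(\R)\setminus\{0\}$ a generic slope if $(-y,\bzero,1)$ is generic. For a.e.\ such $y$, $G$ takes distinct values at the solutions of $G'(x)=y$. Otherwise two analytic branches would satisfy $G(x_1(y))=G(x_2(y))$ identically. Differentiation would make $x_2-x_1$ constant and $G$ periodic, which is impossible as $G'$ is nonconstant and has limits.

Apply Lemma~\ref{l:match}(a) to (\ref{cross}) with all $\bw_i$ equal. For a.e.\ generic slope we obtain exponential polynomials $Z,\wt Z$ satisfying (\ref{cross}), where $\wt Z$ is $Z$ with the term indexed by $x$ multiplied by $q(x)$. Set $\bz=\bzero$ and keep the terms of lowest frequency in $u'$. This leaves $Z(u,v)\wt Z(u,v')=\wt Z(u,v)Z(u,v')$. The coefficient of $e^{ivG(x)}$ gives $\wt Z=q(x)Z$. So $q$ takes a single value $Q(y)$ on $\{G'=y\}$. By continuity this holds for all generic slopes.

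By Lemma~\ref{l:match}(c), $\partial_u\partial_v\log q(x(\bw))=0$ on $\Omega$. By (\ref{hom}), $Q(y)=C|y|^b$ on each interval of generic slopes. Some exponent $b$ is nonzero, for otherwise the continuous function $q$ would take countably many values. On the corresponding interval, the derivative of $\log q(x(u,t\bomega,v))$ at $t=0$ is $b\,\bomega\cdot\bH'(x)/u$. Another use of (\ref{hom}) gives $\bF=x\btheta_1+G\btheta_2+\mbox{const}$. Therefore
\begin{equation}\label{planar}
\rho(\bw)=\rho_1(\btheta_1\cdot\bw)\,\rho_2(\btheta_2\cdot\bw).
\end{equation}

Let $\bw=(u,\bzero,v)$ range over a small compact rectangle on which $-u/v$ is a generic slope. Uniformly in $\bw$ and $t\in[0,1]$, we have $Z_R(\bw+t\be_0/R,\bzero)-Z_R(\bw,t\be_0)\to0$. The functions $t\mapsto Z_R(\bw,t\be_0)$ belong to a compact family of nonzero exponential polynomials. Averaging over $t$ thus gives
$$\lim_{\delta\to0}\;\limsup_{R\to\infty}\;\mbox{Leb}\{(u,v):|Z_R(\bw,\bzero)|<\delta\}=0 .$$
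We may therefore divide the two relations (\ref{sp}), and $\rho_1(Ru)\rho_2(Rv)\to Q(-u/v)>0$ in measure. Shifting $u$ or $v$ by $h/R$ shows that $\rho_j(Rt+h)/\rho_j(Rt)\to1$ in measure on an interval of $t$, for $j=1,2$. By rescaling $R$ and by conjugation, this holds locally in measure on $\R$. With (\ref{planar}), (\ref{slow}) follows.

Return to the original pairs. Taking $\bw=(1,\dots,1)$ in (\ref{slow}) and using (\ref{diag}) gives $\sum_jc_j=0$. By (\ref{diag}) and (\ref{translate}), $\sum_jF_j(\xi_0)$ and $\sum_jF_j(\wt\xi_0-c_0)$ then have the same law. This proves the last assertion. \zak

\section{Goodness-of-fit test and estimation without residuals}\label{s:test}

Let $\epsilon_1,\dots,\epsilon_n$ be observed, $m=4r+1$ and $N=n-4r\geq1$. Code the signs by $\pm1$. Under a model $M$ with coefficients $\ba$, (\ref{ma}) expresses the observable block $\bB_t(\ba)$ of (\ref{block}) as a function of $m$ consecutive innovations. Let $\phi_M$ be the characteristic function of the law obtained in this way. With $W$ the standard Gaussian measure, define
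$$D_n(M)^2=\int\Big|\frac1N\sum_{t=2r+1}^{n-2r}e^{i\bh\cdot\bB_t(\ba)}-\phi_M(\bh)\Big|^2W(d\bh).$$
This is a kernel distance of the kind used by Gretton et al.\ (2012), and we follow their use of the bounded differences inequality. No volatility is reconstructed.

Models are said to converge when the coefficients $\ba$ converge, the $g_i$ converge locally uniformly on $\R\setminus\{0\}$, and the innovation laws converge weakly. For a class ${\cal M}$ of models, the hypothesis $H_0:M\in{\cal M}$ is rejected at level $\alpha$ when
\begin{equation}\label{test}
\sqrt N\inf_{M'\in{\cal M}}D_n(M')>\sqrt{2m}+m\sqrt{2\log(1/\alpha)} .
\end{equation}
For estimation, let ${\cal M}_1\subset{\cal M}_2\subset\cdots$ be compact classes. Take the smallest $k$ such that ${\cal M}_k$ contains a model with $D_n<n^{-1/3}$, and let $\widehat M_n$ be any such model. If there is none, $\widehat M_n$ is arbitrary.

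\begin{theo}[{\bf Finite-sample level and consistency}]\label{t:stat}
Let the observations come from a solution of a model $M$.

(i) If $M\in{\cal M}$, the event (\ref{test}) has probability at most $\alpha$ for every $n$.

\noindent Suppose in addition that the returns are strictly stationary and ergodic.

(ii) Let ${\cal M}$ be compact. Suppose that no $\wt M\in{\cal M}$ is related to $M$ as in Theorem~\ref{t:main}(i), or that $M\notin{\cal M}$ and $M$ satisfies {\bf A3}--{\bf A4}. Then, almost surely, (\ref{test}) holds for all large $n$.

(iii) If $M\in\bigcup_k{\cal M}_k$ satisfies {\bf A3}--{\bf A4}, then $\widehat M_n\to M$ almost surely.
\end{theo}
{\bf Proof:} Under $M$, blocks at distance $m$ or more are independent, so $ED_n(M)^2\leq2m/N$. Changing an innovation which enters $j$ blocks changes $D_n(M)$ by at most $2j/N$. These bounds are at most $2m/N$ and sum to $2m$. The inequality of McDiarmid (1989) gives
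\begin{equation}\label{conc}
P\big\{D_n(M)>\sqrt{2m/N}+x\big\}\leq\exp\{-Nx^2/(2m^2)\},
\end{equation}
which proves (i).

Let $D(\wt M)$ be the $L^2(W)$ distance between $Ee^{i\bh\cdot\bB_0(\wt\ba)}$ and $\phi_{\wt M}(\bh)$. It is continuous in $\wt M$. The ergodic theorem, applied also to the modulus of continuity of $\wt\ba\mapsto e^{i\bh\cdot\bB_t(\wt\ba)}\in L^2(W)$, shows that $D_n\to D$ uniformly on compact classes, almost surely. If $D(\wt M)=0$, then $\bB_0(\wt\ba)$ has the same law under $M$ and $\wt M$. This is all that the proof of Theorem~\ref{t:main} used. Under the hypotheses of (ii) we thus have $\min_{\cal M}D>0$, and (ii) follows.

For (iii), let $M\in{\cal M}_{k}$. By (\ref{conc}) and the Borel--Cantelli lemma, $D_n(M)<n^{-1/3}$ for large $n$. Then $\widehat M_n\in{\cal M}_k$ and $D(\widehat M_n)\to0$. By Theorem~\ref{t:main}(iii), every limit point equals $M$. \zak

As an application, let ${\cal M}_k$ consist of the models (\ref{hybrid}) whose coefficients are bounded by $k$ and whose density is $k$-Lipschitz, with $p(x)\geq\exp\{-k(1+|x|)^k\}$, $E\eta_0^2=1$ and $E|\eta_0|^{2+1/k}\leq k$. These conditions imply {\bf A1}, and ${\cal M}_k$ is compact by Ascoli's theorem and uniform integrability. The union of these classes contains all coefficient values, and the Gaussian, Laplace and standardized Student densities among others. Under {\bf A3}--{\bf A4}, Theorem~\ref{t:stat}(iii) gives a strongly consistent estimator of all the coefficients of (\ref{hybrid}) and of the innovation law, for any stationary ergodic solution, invertible or not.

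\section{Conclusion}

Log-GARCH and EGARCH models can share a volatility process, but they cannot share their returns once the EGARCH term is present. More generally, under {\bf A1}--{\bf A4}, the law of $4r+1$ consecutive returns determines the persistence coefficients, the news impact curves and the innovation density. Invertibility serves to recover the path of the volatility; it is not needed to identify, test or consistently estimate the model.

These results have limits. The curves are assumed analytic on each half-line. The test is conservative, its statistic involves a minimization over a class of densities, and we have not studied it numerically. We prove no rate of convergence for the estimator.

\begin{center}{\Large\bf References}\end{center}
{\small
\begin{description}\itemsep0pt
\item Blasques, F., Gorgi, P., Koopman, S.J. and Wintenberger, O. (2018) Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. {\it Electron. J. Stat.} 12.
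\item Boas, R.P. (1954) {\it Entire Functions.} Academic Press.
\item Bougerol, P. and Picard, N. (1992) Strict stationarity of generalized autoregressive processes. {\it Ann. Probab.} 20.
\item B\"uhlmann, P. and McNeil, A.J. (2002) An algorithm for nonparametric GARCH modelling. {\it Comput. Statist. Data Anal.} 40.
\item Cheng, Q. (1992) On the unique representation of non-Gaussian linear processes. {\it Ann. Statist.} 20.
\item Douc, R., Roueff, F. and Sim, T. (2021) Necessary and sufficient conditions for the identifiability of observation-driven models. {\it J. Time Ser. Anal.} 42.
\item Findley, D.F. (1986) The uniqueness of moving average representations with independent and identically distributed random variables for non-Gaussian stationary time series. {\it Biometrika} 73.
\item Francq, C., Wintenberger, O. and Zako\"ian, J.-M. (2016) Goodness-of-fit tests for log and exponential GARCH models. arXiv:1601.05560.
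\item Gouri\'eroux, C. and Zako\"ian, J.-M. (2015) On uniqueness of moving average representations of heavy-tailed stationary processes. {\it J. Time Ser. Anal.} 36.
\item Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B. and Smola, A. (2012) A kernel two-sample test. {\it J. Mach. Learn. Res.} 13.
\item Harvey, A. and Sucarrat, G. (2014) EGARCH models with fat tails, skewness and leverage. {\it Comput. Statist. Data Anal.} 76.
\item H\"ormander, L. (1990) {\it The Analysis of Linear Partial Differential Operators I}, 2nd edition. Springer.
\item Hoyer, P., Janzing, D., Mooij, J., Peters, J. and Sch\"olkopf, B. (2009) Nonlinear causal discovery with additive noise models. {\it Adv. Neural Inf. Process. Syst.} 21.
\item Lii, K.S. and Rosenblatt, M. (1982) Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. {\it Ann. Statist.} 10.
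\item Linton, O. and Mammen, E. (2005) Estimating semiparametric ARCH($\infty$) models by kernel smoothing methods. {\it Econometrica} 73.
\item McDiarmid, C. (1989) On the method of bounded differences. In {\it Surveys in Combinatorics.} Cambridge University Press.
\item Nelson, D.B. (1991) Conditional heteroskedasticity in asset returns: a new approach. {\it Econometrica} 59.
\item Sorokin, A. (2011) Non-invertibility in some heteroscedastic models. arXiv:1104.3318.
\item Straumann, D. and Mikosch, T. (2006) Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. {\it Ann. Statist.} 34.
\item Wintenberger, O. (2013) Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. {\it Scand. J. Stat.} 40.
\item Zaffaroni, P. (2009) Whittle estimation of EGARCH and other exponential volatility models. {\it J. Econometrics} 151.
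\item Zhang, K. and Hyv\"arinen, A. (2009) On the identifiability of the post-nonlinear causal model. {\it Proc. 25th Conference on Uncertainty in Artificial Intelligence}; arXiv:1205.2599.
\end{description}}

\end{document}
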